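# Sharp Coverage Guarantees for Neurosymbolic Programs Calibrated on Resampled Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal semantics equip a neurosymbolic program with prediction sets that contain its true output with probability at least $1-\epsilon$. Calibrating a whole program requires independent labeled program inputs, such as lists of images, but labels are usually collected for single images. A natural workaround is to assemble many calibration lists from one pool of $n$ labeled images. These lists overlap, so the conformal guarantee no longer applies. We determine how much coverage can be lost, including the leading constant. For programs that read at most $k$ items, the worst-case loss is asymptotic to
$$(1-\epsilon)\,\frac kn\,\min\Big\{k,\ \frac{\log(n/k)}{2\log\log(n/k)}\Big\}.$$
For programs with loops that read at most $m\ge3$ items on average, it is asymptotic to
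$$\Big(\frac{\epsilon(1-\epsilon)}{27\pi}\Big)^{1/4}\Big(\frac mn\Big)^{3/4}.$$
Neither result assumes smoothness or monotonicity. For loop-free programs we also give an explicit finite-sample correction that restores the guarantee.

## 1 Introduction

A program that calls machine learning models can return a wrong answer whenever one of those models errs. Ramalingam, Park, and Bastani [15] address this problem with *conformal semantics*, which output a set of values that probably contains the correct one. Their *direct* semantics treats a program as a single predictor and calibrates it on labeled program inputs. It often gives much smaller sets than propagating the uncertainty of each call, and their full semantics applies it at every program point.

The direct semantics needs independent calibration inputs. In the MNIST benchmark of [15], however, 2000 calibration lists are sampled from 2000 labeled images. This choice is attractive because one pool then serves every program, including programs written later. But the calibration lists share images with each other and not with the test list, so exchangeability fails. We ask how much coverage this can cost. A useful answer should handle:

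- **Arbitrary programs:** Filters and branches make the score discontinuous and non-monotone.
- **Long inputs:** The bound should remain informative when almost every two calibration lists overlap.
- **Loops:** The number of items read may depend on the data and may be unbounded.

Two standard arguments apply to lists of length $k$. Charging for every overlapping list gives a loss of $O(k^2/n)$ [12, 13]. Concentration of the resampled score distribution gives $O(\sqrt{k/n})$ [9, 14]. We show that the true order is $k/n$, up to a slowly growing factor that cannot be removed. At $k=n^{1/3}$, for example, both arguments give $n^{-1/3}$, whereas the answer is $n^{-2/3+o(1)}$. Loops change the exponent. Our contributions are:

- A finite-sample guarantee for loop-free programs, and the exact asymptotic worst case (Section 4).
- A formula for the coverage loss of a program with loops, and the exact asymptotic worst case (Section 5).
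- A numerical comparison with the standard bounds (Section 6).

## 2 Motivating Example

**Example program.** Consider a program that reads $k$ images of digits and sums them. Its ground truth semantics $[\![p]\!]^*$ uses the true digits, and its standard semantics $[\![p]\!]$ uses a classifier. The direct semantics gives a candidate output $y$ the score $g_p(x,y)=-|y-[\![p]\!](x)|$. It keeps $y$ unless this score falls among the lowest $\epsilon$ fraction of calibration scores.

**Where coverage is lost.** Imagine adding the $k$ labeled test images to the pool. The test list would then be one more resampled list, and coverage would follow from symmetry. The loss therefore depends on how the rank of the test score moves when those images are taken out again.

Suppose that low scores are caused by rare difficult images. Removing one such image lowers the fraction of low-scoring lists by about $(1-\epsilon)k/n$. A test list with $j$ difficult images thus looks more extreme than it should, by about $j(1-\epsilon)k/n$.

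**The worst program.** A bad program places these lists next to the threshold. The threshold fluctuates by about $\sqrt{k/n}$ in rank, so the lists need at least that much probability. Their probability is roughly $j^{-j}$, which explains the logarithmic factor. A loop can do more damage, because it can occasionally run for a long time and collect many difficult images.

## 3 Background

We use the following known results. Logarithms are natural, and $\|\cdot\|$ is the $L^2$ norm.

**U-statistics.** Let $f$ be a symmetric $[0,1]$-valued function of $k$ items, and let $\bar f_M$ be its average over all $k$-subsets of $M$ i.i.d. items $Z_i$. Hoeffding [9] proved that each tail of $\bar f_M-\mathbb Ef$ beyond $t$ has probability at most $\exp(-2\lfloor M/k\rfloor t^2)$. His orthogonal decomposition [8] is
$$\bar f_M=\mathbb Ef+\frac1M\sum_{i\le M}\psi(Z_i)+\sum_{d\ge2}R_{M,d},\qquad \psi(z)=k\big(\mathbb E[f\mid Z_1=z]-\mathbb Ef\big).\tag{1}$$
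Here $\|\psi\|^2=kv_1$ and $\|R_{M,d}\|^2=v_d\binom kd/\binom Md$, where $v_d\ge0$ and $\sum_dv_d=\operatorname{Var}f$. Each $R_{M,d}$ is a reverse martingale in $M$.

**Sums and stopped sums.** For independent centered $X_i\le b$ with total variance at most $V$, Bennett's inequality [3] gives $\mathbb P[\sum X_i\ge jb]\le(eV/(b^2j))^j$. For i.i.d. centered square-integrable $X_t$ and an integrable stopping time $T$, Wald's identities say that $\sum_{t\le T}X_t$ has mean zero and variance $\mathbb ET\cdot\mathbb EX_1^2$.

**Normal approximation.** Let $\Lambda=\sum_ig_i(Z_i)$ have independent centered terms and variance one. Let $R$ be a function of the $Z_i$, and let $R_i$ be a function of all of them except $Z_i$. Theorem 2.1 of Chen and Shao [4], together with Cauchy–Schwarz, bounds the Kolmogorov distance between $\Lambda+R$ and a standard normal by
$$6.1\sum_i\mathbb E|g_i(Z_i)|^3+\|R\|+\Big(\sum_i\|R-R_i\|^2\Big)^{1/2}.\tag{2}$$

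## 4 Framework for Loop-Free Programs

### 4.1 Problem Formulation

An *item* is a model input together with its true label. A program reads i.i.d. items $W_1,W_2,\ldots\sim D$. It also receives an independent *seed* $\xi$ that we can sample, which holds ordinary inputs such as the list length and any tie-breaking randomness.

Let $S$ be the score of the ground truth output, and let $T$ be the number of items needed to compute it. Formally, $T$ is a stopping time for $\mathcal F_t=\sigma(\xi,W_1,\dots,W_t)$, and $S$ is real and $\mathcal F_T$-measurable. Our worst cases range over all $D$ and all such pairs $(T,S)$. This section assumes $T\le k\le n$, which includes folds over lists of bounded length.

Our lower bounds use scores $S\le0$ determined by the labels and the seed. Such scores already arise from the scoring function of Section 2. Let the model always predict a reserved label on which the program halts with output $0$, and let the program otherwise output $S$.

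### 4.2 Replay Conformal Semantics

We are given a pool $Z=(Z_1,\dots,Z_n)\sim D^n$, independent of the test run. A *replay* runs the program on a uniformly random ordering of the pool with a fresh seed. Writing $S'$ for its score, set
$$\hat\tau(\epsilon)=\inf\{s:\mathbb P[S'\le s\mid Z]>\epsilon\}.$$
The *replay semantics* outputs $\{y:g_p(x,y)\ge\hat\tau(\epsilon)\}$. Its miscoverage is
$$\operatorname{err}(\epsilon)=\mathbb P[S<\hat\tau(\epsilon)],$$
where the probability includes the pool. The *$B$-replay semantics* instead draws $B$ conditionally independent replays and thresholds at the $\lfloor\epsilon(B+1)\rfloor$-th smallest score, or at $-\infty$ if this index is zero. This is ordinary split conformal prediction applied to resampled inputs.

It is convenient to work with ranks. Let $F$ be the distribution function of $S$. Using a spare uniform variable $\xi_0$ in the seed, put $U=F(S-)+\xi_0(F(S)-F(S-))$, which is uniform on $[0,1]$. Let $U'$ be the rank of a replay, and define
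$$G(u)=\mathbb P[U'\le u\mid Z],\qquad Q=\inf\{u\in[0,1]:G(u)>\epsilon\}.$$
Since $S=F^{-1}(U)$ almost surely, and likewise for replays,
$$\operatorname{err}(\epsilon)\le\mathbb P[G(U)\le\epsilon]=\mathbb EQ,\tag{3}$$
with equality when $F$ is continuous.

### 4.3 Coverage Guarantees

Our first result is explicit; see Appendix A.1 for a proof.

**Theorem 4.1.** *Let $\kappa=k/(n-k+1)$, $j>0$, and $h=\epsilon+j\kappa$. Then*
$$\operatorname{err}(\epsilon)\le h+e^j\Big(\frac h{h+j}\Big)^{h+j}.$$
*For every $B$, the $B$-replay semantics has miscoverage at most $\epsilon+j\kappa+(e/j)^j$. Both bounds hold if the $n+k$ items are merely exchangeable.*

Lowering the nominal level until the bound meets the target restores finite-sample coverage. The union bound behind the full semantics of [15] uses only the marginal guarantee at each program point. Hence one pool can calibrate all of these points.

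Our second result identifies the worst case; see Appendix A.2 for a proof.

**Theorem 4.2.** *Fix $\epsilon\in(0,1)$. As $n/k\to\infty$, uniformly in $k\ge1$,*
$$\sup_{T\le k}\operatorname{err}(\epsilon)=\epsilon+(1+o(1))\,(1-\epsilon)\,\frac kn\,\min\Big\{k,\ \frac{\log(n/k)}{2\log\log(n/k)}\Big\}.$$

**Sampling with replacement.** It is essential that no item repeats within a replay. Take $D$ atomless, and let the score be $0$ if two of the $k$ items coincide and uniform on $(-2,-1)$ otherwise. A list drawn with replacement has no repeat with probability $\rho\le e^{-k(k-1)/(2n)}$, and the miscoverage is $\min\{1,\epsilon/\rho\}$. Coverage can thus vanish entirely for $k$ of order $\sqrt n$. Without replacement, the loss tends to zero whenever $k=o(n)$.

## 5 General Framework

### 5.1 Problem Formulation

We now allow while loops and assume only that $\mathbb ET\le m$, where $m\ge1$. A replay that exhausts the pool receives score $-\infty$ and rank $0$. With this convention (3) still holds. The semantics does not need to know $m$.

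**Challenges.** The function $G$ is no longer a U-statistic of small order. Cutting runs off after $k$ items and applying Section 4 costs about $m/k+k/n$, which is at best of order $\sqrt{m/n}$. We need to measure the effect of one item on a run of random length.

**Influence functions.** For an $\mathcal F_T$-measurable $f\in[0,1]$, let $\psi_f$ be the unique centered element of $L^2(D)$ with
$$\mathbb E[\psi_f(W)g(W)]=\mathbb E\Big[f\sum_{t\le T}g(W_t)\Big]\quad\text{for all centered }g\in L^2(D).\tag{4}$$
By Wald's identities, $\psi_f$ exists, is unchanged if $T$ is replaced by a larger integrable stopping time, and satisfies $\|\psi_f\|^2\le m\operatorname{Var}f$. The same holds for differences of such $f$. The right side of (4) is at most $m\,\mathbb E|g|$ in absolute value, so $|\psi_f|\le2m$.

### 5.2 Coverage Guarantees

Let $\psi$ be the influence function of $\mathbf 1\{U\le\epsilon\}$. Put $\sigma^2=\|\psi\|^2/n$ and $M_t=\sum_{s\le t}\psi(W_s)$, and let $\varphi$ be the standard normal density. See Appendix A.3 for a proof of the following result.

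**Theorem 5.1.** *Let $\lambda=m/n$. There is an absolute constant $C$ such that the replay and $B$-replay semantics have miscoverage at most $\epsilon+C\lambda^{3/4}$. Moreover, for fixed $\epsilon\in(0,1)$ and $\lambda\to0$, uniformly over programs with $\mathbb ET\le m$,*
$$\mathbb EQ-\epsilon=\frac1{n\sigma}\,\mathbb E\Big[M_T\,\varphi\Big(\frac{U-\epsilon}\sigma\Big)\Big]+o(\lambda^{3/4}),\qquad\operatorname{Var}Q=\sigma^2+o(\lambda).\tag{5}$$
*The leading term is read as zero if $\sigma=0$.*

The loss is therefore the average of $M_T/n$ over runs whose rank lies near the threshold. Note also that $\sigma^2\le\epsilon(1-\epsilon)\lambda$. To first order, $Q$ never varies more than it would with $n/m$ independent calibration runs.

Optimizing (5) gives the worst case; see Appendix A.4 for a proof.

**Theorem 5.2.** *Fix $\epsilon\in(0,1)$. As $n/m\to\infty$, uniformly in $m\ge3$,*
$$\sup_{\mathbb ET\le m}\operatorname{err}(\epsilon)=\epsilon+(1+o(1))\Big(\frac{\epsilon(1-\epsilon)}{27\pi}\Big)^{1/4}\Big(\frac mn\Big)^{3/4}.$$

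**Example.** The extremal programs spend a third of their expected running time searching for the first item of a certain kind, much like the running example of [15]. This makes the threshold as noisy as that budget allows. They spend the other two thirds on rare long runs, which wait for $M_t$ to become large and then report a score near the threshold.

## 6 Numerical Comparison

The table evaluates three upper bounds on $\operatorname{err}(0.1)$, rounded up. These are values of formulas, not experimental measurements. The overlap bound is $\epsilon+(1-\epsilon)\big(1-\binom nk/\binom{n+k}k\big)$. The concentration bound is $\epsilon+\sqrt{\pi/(8\lfloor n/k\rfloor)}$, obtained by integrating Hoeffding's inequality. Variance-sensitive inequalities would improve its constant but not its order.

| $n$ | $k$ | Overlap | Concentration | Theorem 4.1 |
|---|---|---|---|---|
| $2000$ | $10$ | 0.1439 | 0.1444 | **0.1158** ($j=3$) |
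| $10^5$ | $100$ | 0.1857 | 0.1199 | **0.1036** ($j=3.5$) |
| $10^7$ | $1000$ | 0.1857 | 0.1063 | **0.1005** ($j=4$) |

The first row has the dimensions of the MNIST benchmark in [15]. For loops, the constant in Theorem 5.2 is about $0.18$ at $\epsilon=0.1$. That term dominates only when $m/n$ is very small, so it should not be used as a finite-sample correction.

## 7 Related Work

**Conformal prediction for batches.** Lee, Tchetgen Tchetgen, and Dobriban [12] obtain exact guarantees for a batch of fixed size when the target is a monotone function of per-item scores. One of their baselines pads the pool with worst-case scores. That idea gives the $k^2/n$ half of our upper bound in Theorem 4.2. Luo and Zhou [13] similarly charge for the fraction of overlapping groups. Transductive and permutation methods [6, 17] are exactly valid for general batch scores, but in general they test each candidate labeling of the batch separately. Replay computes one threshold in advance and allows a data-dependent batch size.

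**Resampling.** The probability $\mathbb P[S'\le S\mid Z,S]$ is, up to discretization, an average of conformal p-values over partitions of the pool. General results on such averages lose a factor of two [16, 18]. Paul and Kuchibhotla [14] bound the coverage error of conditionally i.i.d. resamples through the distance of an ideal p-value from uniformity. They control this distance by the uniform error of the resampled distribution, which here can have order $\sqrt{k/n}$. Our passage to $B$ replays uses the same conditioning argument, which goes back to Hall [7]. Work on input uncertainty in simulation [11] also drives a program with resampled data, mainly to estimate variances and build confidence intervals.

**Quantile expansions.** The exponent $3/4$ is that of the Bahadur–Kiefer remainder [2, 10], which Arcones [1] studied for U-quantiles of fixed order. For ordinary sample quantiles this remainder has mean $O(1/n)$ on the probability scale. Theorem 4.2 shows that it also costs little coverage for every kernel of bounded order. Theorem 5.2 shows that stopping times can make its mean as large as its fluctuations. The bound $\|\psi_f\|^2\le m\operatorname{Var}f$ is a form of Wolfowitz's sequential information inequality [19]. We know of no earlier worst-case results with the logarithmic factor of Theorem 4.2 or the rate of Theorem 5.2.

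## 8 Conclusion

One pool of labeled items can calibrate any program that reads a small fraction of it on average, and we have determined the asymptotic worst-case cost of doing so. Our results concern marginal coverage for exchangeable or independent items. They do not justify treating $B$ replays as $B$ independent examples in a PAC bound. An explicit finite-sample correction for loops remains open.

## References

[1] M. Arcones. The Bahadur–Kiefer representation for U-quantiles. *Ann. Statist.* 24, 1996.

[2] R. Bahadur. A note on quantiles in large samples. *Ann. Math. Statist.* 37, 1966.

[3] G. Bennett. Probability inequalities for the sum of independent random variables. *JASA* 57, 1962.

[4] L. Chen and Q.-M. Shao. Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* 13, 2007.

[5] A. Dvoretzky, J. Kiefer, and J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* 27, 1956.

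[6] U. Gazin, R. Heller, E. Roquain, and A. Solari. Powerful batch conformal prediction for classification. arXiv:2411.02239.

[7] P. Hall. On the number of bootstrap simulations required to construct a confidence interval. *Ann. Statist.* 14, 1986.

[8] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.

[10] J. Kiefer. On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* 38, 1967.

[11] H. Lam and H. Qian. Subsampling to enhance efficiency in input uncertainty quantification. arXiv:1811.04500.

[12] Y. Lee, E. Tchetgen Tchetgen, and E. Dobriban. Batch predictive inference. arXiv:2409.13990.

[13] R. Luo and Z. Zhou. Conformalized interval arithmetic with symmetric calibration. arXiv:2408.10939.

[14] M. Paul and A. Kuchibhotla. On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. arXiv:2604.15229.

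[15] R. Ramalingam, S. Park, and O. Bastani. Uncertainty quantification for neurosymbolic programs via compositional conformal prediction. arXiv:2405.15912.

[16] L. Rüschendorf. Random variables with maximum sums. *Adv. Appl. Probab.* 14, 1982.

[17] V. Vovk. Transductive conformal predictors. *AIAI*, 2013.

[18] V. Vovk and R. Wang. Combining p-values via averaging. *Biometrika* 107, 2020.

[19] J. Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.* 18, 1947.

## Appendix A: Theoretical Guarantees

### A.1 Proof of Theorem 4.1

We first show that the decrease in a U-statistic caused by deleting $k$ random items has a Poisson-type tail at scale $\kappa$.

**Lemma A.1.** *Let $f$ map the $k$-subsets of an $(n+k)$-set to $[0,1]$, with average at least $h>0$. Let $\gamma_*$ be its average over the subsets disjoint from a uniformly random $k$-subset. For every $j>0$,*
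$$\mathbb P[\gamma_*\le h-j\kappa]\le e^j\Big(\frac h{h+j}\Big)^{h+j}\le\Big(\frac{eh}j\Big)^j.$$

*Proof.* Delete the $k$ elements one at a time. Suppose $M\ge n+1$ elements remain and the current average is $\gamma$. Let $\gamma+a_i$ be the average over the remaining subsets that contain $i$. Then $\sum_ia_i=0$ and $a_i\le1$. Deleting $i$ gives the new average
$$\gamma'=\gamma-\frac k{M-k}a_i,\qquad\text{where }\frac k{M-k}\le\kappa.$$

Put $s^2=M^{-1}\sum_ia_i^2$. For a uniform remaining $k$-subset $A$, let $Y=\sum_{i\in A}a_i$. Then $\mathbb E[f(A)Y]=ks^2$, $\mathbb EY^2\le ks^2$, and $\mathbb Ef(A)^2\le\gamma$. Cauchy–Schwarz gives $s^2\le\gamma/k$.

Let $\chi(t)=e^t-1-t$, so that $e^{ta}\le1+ta+a^2\chi(t)$ for $t\ge0$ and $a\le1$. For $0\le\theta'\le\theta$, conditionally on the current stage,
$$\mathbb Ee^{-\theta'\gamma'}\le\exp\big(-(\theta'-\chi(\theta\kappa)/k)\gamma\big).$$
If $\theta\ge\chi(\theta\kappa)$, iterating $k$ times gives $\mathbb Ee^{-\theta\gamma_*}\le\exp(-(\theta-\chi(\theta\kappa))h)$. Otherwise the same bound is trivial. Now apply Markov's inequality with $\theta\kappa=\log(1+j/h)$. ∎

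Let $f_u$ be the probability of $U\le u$ when the program runs on a random ordering of $k$ given items. Then $f_u$ increases in $u$, $\mathbb Ef_u=u$, and $G(u)$ is the U-statistic of $f_u$ on the pool. Let $H(u)$ be the same statistic on all $N=n+k$ pool and test items.

Condition on these $N$ items as an unordered collection. The pool is then the complement of a uniform $k$-subset, and $U$ has distribution function $H$. In particular,
$$\mathbb P[H(U)\le t]\le t.\tag{6}$$

We may assume $h<1$. Let $u_*=\min\{u:H(u)\ge h\}$, so that $\mathbb P[U<u_*]\le h$. If $U\ge u_*$ and $G(U)\le\epsilon$, then $G(u_*)\le h-j\kappa$. Lemma A.1 and the inequality in (3) give the first claim. Only exchangeability was used.

For $B$ replays, let $V_1,\dots,V_B$ be independent uniform variables. Given $Z$, the replay scores are distributed as the $\hat\tau(V_b)$. Since $\hat\tau$ is monotone, the threshold is distributed as $\hat\tau(V_{(\ell)})$, where $\ell=\lfloor\epsilon(B+1)\rfloor$ and $\mathbb EV_{(\ell)}\le\epsilon$. Thus any bound $\operatorname{err}(v)\le v+\delta$ that holds for all $v$ transfers to $B$ replays. The first claim supplies $\delta=j\kappa+(e/j)^j$. ∎

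### A.2 Proof of Theorem 4.2

Put $\lambda=k/n$, $L=\log(1/\lambda)$, $J=L/(2\log L)$, and $w=L\sqrt\lambda$. Constants may depend on $\epsilon$. By Hoeffding's inequality, each U-statistic below deviates from its mean by $w$ or more with probability $O(\lambda^{10})$. Fix $\eta\in(0,1/2)$.

**Upper bound with $k$.** A random $k$-subset of the $N$ items meets the test items with probability at most $k^2/n$. Hence $G(U)\le\epsilon$ implies $H(U)\le\epsilon+(1-\epsilon)k^2/n$, and (6) applies.

**Upper bound with $J$.** Let $a=\epsilon-w$ and $b=\epsilon+w$. Let $\psi_u$ be the function $\psi$ in (1) for the kernel $f_u$, and put
$$X=\frac1N\sum_{t\le k}\psi_a(W_t),\qquad v=\frac{\|\psi_a\|^2}k\le1.$$
The terms of $X$ are at most $(1-a)\lambda$, and $\operatorname{Var}X\le\lambda^2v$. Bennett's inequality gives
$$\mathbb P[X\ge(1-a)\lambda j]\le(Cv/j)^j.\tag{7}$$
We claim that the following hold outside an event of probability $O(\lambda)$:

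1. $H(a)\le\epsilon<G(b)$, $H(b)-H(a)\le3w$, and $X\le\lambda L$.
2. $H(a)-G(a)\le X+\lambda$.
3. $H(u)-G(u)\le H(a)-G(a)+5\kappa$ for all $u\in[a,b]$.

The first follows from Hoeffding's inequality and (7).

For the second, (1) gives
$$H(a)-G(a)-X=\Big(\frac1N-\frac1n\Big)\sum_{i\le n}\psi_a(Z_i)+\sum_{d\ge2}(R_{N,d}-R_{n,d}).$$
The first term has variance at most $\lambda^3$. By the reverse martingale property,
$$\|R_{N,d}-R_{n,d}\|^2=\|R_{n,d}\|^2\Big(1-\tbinom nd\big/\tbinom Nd\Big)\le v_d\,d\,\lambda^{d+1}.$$
The total second moment is $O(\lambda^3)$, and Chebyshev's inequality applies.

For the third, condition on the unordered items and assume $H(b)-H(a)\le3w$. For each integer $1\le i\le(H(b)-H(a))/\kappa$, let $u_i$ be the least $u$ with $H(u)-H(a)\ge i\kappa$. Apply Lemma A.1 to $f_{u_i}-f_a$ with $h=i\kappa$ and $j=4$. It shows that $G(u_i)-G(a)\ge(i-4)\kappa$ for all $i$, except with probability $O(w^5/\lambda)=o(\lambda)$. Monotonicity of $G$ then gives the third statement.

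Now let $x=(1-a)\lambda(1+\eta)J$. Suppose that all three statements hold, that $G(U)\le\epsilon$, and that $H(U)>\epsilon+x+7\lambda$. Then $U\in[a,b]$ and $H(U)-G(U)\le X+7\lambda$. It follows that $X>x$ and $G(U)>\epsilon-\lambda L$. Since $(X,U)$ is independent of the pool, (6) gives
$$\operatorname{err}(\epsilon)\le\epsilon+x+O(\lambda)+\mathbb P[X>x]\sup_{u\in[a,b]}\mathbb P[\epsilon-\lambda L<G(u)\le\epsilon].\tag{8}$$

If $v\le\lambda^{\eta/2}$, then (7) gives $\mathbb P[X>x]=o(\lambda)$.

Otherwise, (7) gives $\mathbb P[X>x]\le\lambda^{(1+\eta)/2-o(1)}$. For $u\in[a,b]$ we have $\|\psi_u-\psi_a\|^2\le2wk=o(kv)$, so $\sigma_u^2:=\|\psi_u\|^2/n\ge\lambda^{1+\eta/2}/2$. Apply (2) to $(G(u)-u)/\sigma_u$, taking $R$ to be its nonlinear part and $R_i$ to be $R$ averaged over $Z_i$. Each linear summand is at most $\lambda/\sigma_u$ in absolute value, and
$$\|R\|^2\le\sum_i\|R-R_i\|^2\le\sigma_u^{-2}\sum_{d\ge2}d\,v_d\lambda^d=O(\lambda^2/\sigma_u^2).$$
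The supremum in (8) is therefore $O(\lambda L/\sigma_u)=O(L\lambda^{1/2-\eta/4})$.

In both cases the last term of (8) is $o(\lambda)$. Since $\eta$ is arbitrary, the upper bound follows.

**Lower bound.** Let $j=\min\{k,\lfloor(1-\eta)J\rfloor\}$ and $\alpha=\epsilon+w$. Mark each item with probability $q$, where $(1-q)^k=1-\alpha$, and let $K$ count the marked items in a run. With $\xi$ uniform on $(0,1)$, define
$$S=\begin{cases}-2-\xi&\text{if }1\le K<j,\\-1-\xi&\text{if }K\ge j,\\-\xi&\text{if }K=0.\end{cases}$$
Let $\beta=\mathbb P[K\ge j]$. Since $kq\ge\alpha$,
$$\beta\ge(1-\alpha)(\alpha/j)^j\ge\lambda^{(1-\eta)/2+o(1)},$$
so $w/\beta\to0$. Also $\mathbb P[K=j]/\beta\to1$. This is trivial if $j=k$. Otherwise, $\mathbb P[K=i+1]/\mathbb P[K=i]=O(1/J)$ for $i\ge j$, because $kq\le-\log(1-\alpha)$ and $q\le\alpha$.

Define the centered variables $x=G(\alpha)-\alpha$ and $y=(G(\alpha)-G(\alpha-\beta))/\beta-1$. With probability $1-O(\lambda^{10})$, we have $|x|<w$ and $|y|\le w/\beta$. On this event $G$ crosses $\epsilon$ inside $[\alpha-\beta,\alpha]$, where it is linear with slope $1+y$. Hence
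$$Q-\epsilon=w-\frac{w+x}{1+y}=-x+wy+xy+O(wy^2).$$
By (1), $\mathbb Ey^2\le\lambda/\beta$. The exceptional event is negligible because $|y|\le1/\beta$. Thus $\mathbb EQ-\epsilon=\mathbb E[xy]+o(\lambda)$.

For the kernel $\mathbf 1\{K\ge i\}$, the function $\psi$ in (1) is
$$k\,\mathbb P[\mathrm{Bin}(k-1,q)=i-1]\,(\mathbf 1\{\text{marked}\}-q).$$
Taking $i=1$ and $i=j$, the linear terms contribute $\lambda(1-\alpha)\,j\,\mathbb P[K=j]/\beta$ to $\mathbb E[xy]$. The higher terms contribute at most $\lambda^2/\sqrt\beta=o(\lambda)$ in absolute value. The score is continuous, so (3) gives $\operatorname{err}(\epsilon)-\epsilon=(1-\epsilon+o(1))\lambda j$. Let $\eta\to0$. ∎

### A.3 Proof of Theorem 5.1

We may assume that $\lambda=m/n$ is below a small absolute constant. Let $K=\lfloor n\lambda^{1/8}\rfloor$, so that $\mathbb P[T>K]\le\lambda^{7/8}$.

Define a *truncated program* that stops at $T\wedge K$. Its rank $\tilde U$ equals $U$ if $T\le K$. Otherwise $\tilde U$ is drawn, using spare seed randomness, from the law of $U$ given $T>K$. Then $\tilde U$ is uniform. With primes denoting replays, put
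$$\Gamma(u)=\mathbb P[\tilde U'\le u\mid Z]-u,\qquad\vartheta=\mathbb P[T'>K\mid Z],$$
and set $\Gamma=0$ outside $[0,1]$. On $[0,1]$ we have $|G(u)-u-\Gamma(u)|\le\vartheta$.

The first lemma adapts Hoeffding's blocking argument [9] to runs of random length.

**Lemma A.2.** *For an absolute constant $C$, we have $\|\vartheta\|_4\le C\lambda^{7/8}$, and for every interval $I$ with $|I|\ge\lambda$,*
$$\Big\|\sup_{u,u'\in I}|\Gamma(u)-\Gamma(u')|\Big\|_4\le C\sqrt{\lambda|I|}.$$

*Proof.* Extend the pool to an infinite i.i.d. sequence. Run the truncated program $r=\lfloor1/(2\lambda)\rfloor$ times on consecutive segments, with independent seeds. These runs are i.i.d. Their lengths lie in $[0,K]$ and have total mean at most $n/2$. By Chernoff's bound, the total exceeds $n-K$ with probability at most $\exp(-c\lambda^{-1/8})$.

Move any run that would start after more than $n-K$ items so that it starts after exactly $n-K$ items. Given the unordered pool, each resulting run has the law of a truncated replay. Indeed, it starts at a stopping time at most $n-K$. The unread pool items are then in uniform order, so the next $K$ have the same conditional law as the last $K$.

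Let $F_r$ be the empirical distribution function of the ranks of the unmoved runs. It follows that $\Gamma(u)$ and $\vartheta$ are the conditional expectations of $F_r(u)-u$ and of the fraction of runs that are cut off, up to an error whose supremum over $u$ has $L^4$ norm at most $\exp(-c\lambda^{-1/8}/4)$. By Jensen's inequality, it suffices to prove both bounds for independent runs.

The first follows from $\|\mathrm{Bin}(r,p)\|_4\le C(rp+1)$. For the second, condition on the binomial number $r_I$ of ranks in $I$. These ranks are uniform on $I\cap[0,1]$, so the Dvoretzky–Kiefer–Wolfowitz inequality [5] bounds the $L^4$ norm of the oscillation by
$$\frac Cr\Big(\|\sqrt{r_I}\|_4+\|r_I-\mathbb Er_I\|_4\Big)\le C'\sqrt{\lambda|I|}.\qquad∎$$

The second lemma shows that replay averages are nearly linear in the pool.

**Lemma A.3.** *Let $f\in[0,1]$ be determined by a truncated run, and let $\bar f$ be its replay average. Then*
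$$\Big\|\bar f-\mathbb Ef-\frac1n\sum_i\psi_f(Z_i)\Big\|^2\le C\lambda^{9/8}\operatorname{Var}f.$$

*Proof.* Write $T$ for $T\wedge K$, and run the program on the pool in its given order. Then $\bar f$ is the conditional expectation of $f$ given the unordered pool. By (4), its linear Hoeffding component is the stated sum.

Its component of order $d$ has the form $\Phi=\sum_{|A|=d}g(Z_A)$, where $g$ is symmetric and has mean zero in each argument. Consider the martingale $M^g_t=\sum_{A\subseteq[t],\,|A|=d}g(Z_A)$. We claim that
$$\|M_T^g\|^2\le mK^{d-1}\|g\|^2.$$
For $d=1$ this is Wald's identity. For $d>1$, orthogonality of martingale increments gives
$$\|M^g_T\|^2=\sum_{t\le K}\int\mathbb E\Big[\mathbf 1\{T\ge t\}\big(M_{t-1}^{g(\cdot,z)}\big)^2\Big]D(dz)\le K\int\big\|M_T^{g(\cdot,z)}\big\|^2D(dz),$$
and induction proves the claim. Also $\|M_T^g\|^2\le\|M_K^g\|^2=\binom Kd\|g\|^2$.

Optional stopping gives $\binom nd\|g\|^2=\|\Phi\|^2=\mathbb E[(f-\mathbb Ef)M_T^g]$. By Cauchy–Schwarz,
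$$\|\Phi\|^2\le\operatorname{Var}f\cdot\min\Big\{mK^{d-1},\tbinom Kd\Big\}\Big/\tbinom nd.$$
The last factor is $O(\lambda^{9/8})$ for $2\le d\le8$ and at most $\lambda^{d/8}$ for $d\ge9$. Summing over $d\ge2$ proves the lemma. ∎

**The uniform bound.** Define
$$q=\frac{Q-\epsilon}{\sqrt\lambda},\qquad\zeta=-\frac{\Gamma(\epsilon)}{\sqrt\lambda},\qquad Y(z)=\frac{\Gamma(\epsilon+z\sqrt\lambda)-\Gamma(\epsilon)}{\lambda^{3/4}}.$$
Since $G(Q-)\le\epsilon\le G(Q)$, we have $-\Gamma(Q)-\vartheta\le Q-\epsilon\le-\Gamma(Q-)+\vartheta$. Lemma A.2 with $I=[0,1]$ therefore gives $\|q\|_4\le C$. Rescaling the same inequalities gives
$$-Y(q)-\lambda^{-3/4}\vartheta\le\lambda^{-1/4}(q-\zeta)\le-Y(q-)+\lambda^{-3/4}\vartheta.\tag{9}$$

Let $Y^*(t)=\sup_{|z|\le t}|Y(z)|$. Lemma A.2 gives $\|Y^*(t)\|_4\le C\sqrt t$ for $t\ge1$. Hence
$$\mathbb E\,Y^*(|q|+1)^2\le\|Y^*(2)\|_4^2+\sum_{i\ge0}\|Y^*(2^{i+2})\|_4^2\;\mathbb P[|q|>2^i]^{1/2}\le C.$$
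So $\lambda^{-1/4}(q-\zeta)$ is bounded in $L^2$. Since $\mathbb E\zeta=0$, we obtain $|\mathbb EQ-\epsilon|\le C\lambda^{3/4}$. The constant does not depend on $\epsilon$, so the bound transfers to $B$ replays as in Appendix A.1.

**The expansion.** It suffices to show that every sequence of programs with $\lambda\to0$ has a subsequence satisfying (5).

Let $\psi_u$ be the influence function of $\mathbf 1\{U\le u\}$. Truncation changes it by at most $\sqrt m\,\lambda^{7/16}$ in $L^2$. By Lemma A.3, up to errors that vanish in $L^2$ for each fixed $z$,
$$\zeta\approx-\frac1{n\sqrt\lambda}\sum_i\psi(Z_i),\qquad Y(z)\approx\frac1{n\lambda^{3/4}}\sum_i(\psi_{\epsilon+z\sqrt\lambda}-\psi)(Z_i).\tag{10}$$
Since $\|q-\zeta\|\to0$, this proves $\operatorname{Var}Q=\sigma^2+o(\lambda)$.

The summands in (10) are $O(\lambda^{1/4})$. The first sum has variance at most $1$, and increments of the second have variance at most $|z-z'|$. Along a subsequence, all covariances converge, and Lindeberg's theorem gives Gaussian finite-dimensional limits.

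By Lemma A.2, the oscillation of $Y$ on an interval of fixed length $\delta$ eventually has fourth moment $O(\delta^2)$. A union bound over $O(1/\delta)$ intervals gives asymptotic equicontinuity on compact sets. Thus $(\zeta,Y)$ converges weakly, for locally uniform convergence, to a centered Gaussian pair $(\zeta_\infty,Y_\infty)$ with $Y_\infty$ continuous. By (9) and the $L^2$ bound,
$$\lambda^{-3/4}(\mathbb EQ-\epsilon)\to-\mathbb EY_\infty(\zeta_\infty).$$

Let $\rho^2=\operatorname{Var}\zeta_\infty=\lim\sigma^2/\lambda$. Cauchy–Schwarz and Wald's identity give
$$\frac1{n\sigma}\Big|\mathbb E\Big[M_T\,\varphi\Big(\frac{U-\epsilon}\sigma\Big)\Big]\Big|\le\sqrt{\lambda\sigma}.\tag{11}$$
If $\rho=0$, then (5) follows from (11) and $Y_\infty(0)=0$.

If $\rho>0$, put $c(z)=\operatorname{Cov}(Y_\infty(z),\zeta_\infty)$. The process $Y_\infty-c\,\zeta_\infty/\rho^2$ is centered and independent of $\zeta_\infty$. Therefore
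$$-\mathbb EY_\infty(\zeta_\infty)=-\frac1\rho\int c(\rho t)\,t\,\varphi(t)\,dt.$$
By (4) and (10), $c(z)$ is the limit of
$$c_\lambda(z)=-\frac1{n\lambda^{5/4}}\,\mathbb E\Big[M_T\big(\mathbf 1\{U\le\epsilon+z\sqrt\lambda\}-\mathbf 1\{U\le\epsilon\}\big)\Big].$$
Since $\|M_T\|\le m$, we have $|c_\lambda(z)-c_\lambda(z')|\le\sqrt{|z-z'|}$. By dominated convergence, we may replace $c$ by $c_\lambda$ and $\rho$ by $\sigma/\sqrt\lambda$ at a cost of $o(1)$. The identities $\int_s^\infty t\varphi(t)\,dt=\varphi(s)$ and $\int t\varphi(t)\,dt=0$ now give (5). ∎

### A.4 Proof of Theorem 5.2

Put $\nu=\epsilon(1-\epsilon)$ and $\Omega=\varphi((U-\epsilon)/\sigma)$. Since $U$ is uniform, $\|\Omega\|^2\le\sigma/(2\sqrt\pi)$ and $\|\Omega\|_{4/3}\le\sigma^{3/4}$.

**Upper bound.** By (11) and passage to subsequences, we may assume that $\sigma/\sqrt\lambda$ is bounded away from zero. Let $K_0=\lceil m\lambda^{-1/8}\rceil$, $T_0=T\wedge K_0$, and $m_0=\mathbb ET_0$.

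First, only the early part of a run contributes to $\sigma$. By (4),
$$\|\psi\|^2=\mathbb E[(\mathbf 1\{U\le\epsilon\}-\epsilon)M_T].$$
Split $M_T$ at $T_0$. The later part vanishes unless $T>K_0$, which has probability at most $\lambda^{1/8}$. Cauchy–Schwarz and Wald's identity give
$$\|\psi\|\le\sqrt{\nu m_0}+\lambda^{1/16}\sqrt m.\tag{12}$$

Second, only the late part contributes to the loss. Since $|\psi|\le2m$ and $\|\psi\|^2\le m\le K_0$, we have $\|M_{T_0}\|_4\le\|M_{K_0}\|_4\le C\sqrt{K_0m}$. Hölder's inequality gives
$$\frac{|\mathbb E[M_{T_0}\Omega]|}{n\sigma}\le C\lambda^{15/16}\sigma^{-1/4}=O(\lambda^{13/16}).$$

Finally, $\|M_T-M_{T_0}\|^2\le(m-m_0)\,n\sigma^2$. Together with (12), this yields
$$\frac{\mathbb E[(M_T-M_{T_0})\Omega]}{n\sigma}\le(4\pi)^{-1/4}\sqrt{\frac{\sigma(m-m_0)}n}\le\Big(\frac{\nu\,m_0(m-m_0)^2}{4\pi n^3}\Big)^{1/4}+o(\lambda^{3/4}).$$
Since $m_0(m-m_0)^2\le4m^3/27$, the upper bound follows from (3) and (5).

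**Lower bound.** Let $\mu=m/3\ge1$. Give each item a value $V$, equal to $1-\epsilon$ with probability $\epsilon/\mu$, to $-\epsilon$ with probability $(1-\epsilon)/\mu$, and to $0$ otherwise. Then $\mathbb EV=0$ and $\mathbb EV^2=\nu/\mu$. Let $\Sigma_t$ be the sum of the first $t$ values.

Fix $A>0$ and a small $\eta>0$, and set
$$\sigma_0=\sqrt{\frac{\mu\nu}n},\qquad I_A=\int_{-A}^A\varphi^2,\qquad h(z)=\varphi(z)\sqrt{\frac{2\nu}{(1+2\eta)I_A\sigma_0}},\qquad\theta=\frac{2A\sigma_0(1+\eta)}\eta.$$
The seed selects one of two branches, each of which assigns the run a class.

- **Short branch** (probability $1-\theta$). Read until the first nonzero value. The run is *low* if this value is positive and *high* otherwise.
- **Long branch** (probability $\theta$). Draw $z$ uniformly from $[-A,A]$ and read until $\Sigma_t$ leaves $(-\eta h(z),h(z))$. On an upward exit, the run is *middle*. On a downward exit, it is *low* with probability $\epsilon(1+\eta)-\eta/2$ and *high* otherwise.

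Scores increase from low to middle to high. Middle runs are ordered by $z$, and the other two classes are ordered by an independent uniform variable. The score can thus be taken continuous and negative.

The steps of $\Sigma_t$ are bounded by $1$, and $h\to\infty$ uniformly on $[-A,A]$. By Wald's identities, uniformly in $z$, a long run exits upward with probability $\eta/(1+\eta)+o(1)$ and has mean length $(1+o(1))\eta h(z)^2\mu/\nu$. Hence, for small $\lambda$,
$$\mathbb ET\le\mu+(2+o(1))\,\mu\,\frac{1+\eta}{1+2\eta}\le m.$$
The low class has probability $\epsilon-A\sigma_0+o(\sigma_0)$, and the middle class has density $(1+o(1))\sigma_0$ in $z$. Middle runs therefore have $U=\epsilon+\sigma_0(z+o(1))$, uniformly in $z$.

Next we identify $\psi$. Let $T_1$ be the time of the first nonzero value, and let $f_1$ indicate that this value is positive. Then $\mathbb ET_1=\mu$ and $f_1-\epsilon=\Sigma_{T_1}$, so (4) and Wald's identity give $\psi_{f_1}=\mu V$. The indicators $f_1$ and $\mathbf 1\{U\le\epsilon\}$ agree on the short branch. Using the stopping time $T\vee T_1$, we get $\|\psi-\mu V\|^2\le(m+\mu)\theta=o(m)$. Consequently $\sigma=(1+o(1))\sigma_0$, and
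$$\mathbb E[M_T\Omega]=\mu\,\mathbb E[\Sigma_T\Omega]+o(m\sqrt{\sigma_0}).$$

Within the low class or the high class, $U$ is independent of the items and uniform on an interval whose length is bounded below. These classes contribute $O(\sigma_0)\,\mu\,\mathbb E|\Sigma_T|=O(m\sigma_0)$. The middle class contributes $(1+o(1))\,\mu\sigma_0\int_{-A}^Ah\varphi$. By (3) and (5),
$$\operatorname{err}(\epsilon)-\epsilon=(1+o(1))\,\frac\mu n\int_{-A}^Ah\varphi=(1+o(1))\Big(\frac\lambda3\Big)^{3/4}\nu^{1/4}\sqrt{\frac{2I_A}{1+2\eta}}.$$
As $A\to\infty$ and $\eta\to0$, the square root tends to $\pi^{-1/4}$, which matches the upper bound. ∎
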